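# A subgeometric barrier for the Chebyshev pseudo-spectral method in optimal control of Burgers' equation with zero target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy that polynomials of degree $N$ in time can reach in the distributed optimal control of Burgers' equation, with zero target and with the control acting on the whole interval. If the odd periodic extension of the initial state is analytic, the relaxed Chebyshev pseudo-spectral system has solutions with residuals and errors $O(e^{-cN^{2/3}})$. For every nonzero initial state in $H_0^1$, and every regularization parameter outside a set of capacity zero, no polynomial approximation of the optimal control has a better exponent than $2/3$. For a sine initial state and every sufficiently large regularization parameter, we find the exact constant in the exponent. It is determined by the nearest complex singularity of the terminal state.

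## 1 Introduction

Spectral methods in space and time are attractive because they converge geometrically when the solution is analytic. In optimal control, however, the state runs forward in time and the adjoint runs backward. It is not clear that analytic data then give an analytic solution.

Mohammadizadeh, Tehrani and Noori Skandari [10] applied the Chebyshev pseudo-spectral (CPS) method to the optimality system for Burgers' equation. Their feasibility theorem has tolerance $\frac{\sqrt N}{2N-1}W(\frac1{2N-1})$, where $W$ is a modulus of continuity. Lui and Nataj [7] proved geometric convergence of space-time Chebyshev collocation for the heat equation, assuming an analytic solution. Perugia, Schwab and Zank [12] obtained exponential convergence for linear parabolic equations with $hp$ time stepping.

Some obstructions are also known. Boyd and Flyer [3] showed how incompatible initial and boundary data slow down spectral methods. Lutz, Miyake and Schäfke [8] and Łysik [9] studied divergent Taylor series in time for the heat and Burgers initial value problems. Boyd [2] showed that divergence at an endpoint limits the convergence of Chebyshev series, and the link between factorial divergence and the exponent $2/3$ belongs to that theory. In these works, the function that causes the singularity is prescribed.

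Here the singularity is created at the final time by the optimality conditions, even for entire and fully compatible data. We take the target to be zero and let the control act everywhere. Let $E_N$ be the error of best uniform approximation of the adjoint by polynomials of degree $N$ in time. The adjoint is a constant multiple of the optimal control. Let $\varepsilon_N$ be the best bound possible in the feasibility theorem of [10]. We prove the following.

1. If the odd periodic extension of the initial state is analytic, then $E_N+\varepsilon_N\le Ce^{-cN^{2/3}}$ for every regularization parameter $\alpha$.
2. For every nonzero initial state in $H_0^1$ and every $\alpha$ outside a set of logarithmic capacity zero, $E_N\ge e^{-CN^{2/3}}$ infinitely often. The bound holds for all $N\ge2$ with an extra factor $\log^2N$ in the exponent.
3. If the initial state is a single sine mode and $\alpha$ is sufficiently large, then
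$$\lim_{N\to\infty}\frac{\log E_N}{N^{2/3}}=\lim_{N\to\infty}\frac{\log \varepsilon_N}{N^{2/3}}=-3\Big(\frac{\rho^2}{4\nu T}\Big)^{1/3}.$$
Here $\nu$ is the viscosity, $T$ is the horizon, and $\rho$ is the half-width of the analyticity strip of the terminal state.

No smallness of the initial state is needed, and $\nu$ and $T$ are arbitrary. We know of no earlier lower bound of this kind for this control problem.

Sections 2 and 3 present the problem and its optimality conditions. Section 4 relates the CPS system to best approximation. The three results are proved in Section 5. Examples and conclusions follow in Sections 6 and 7.

## 2 Optimal control problem of Burgers' equation

Given $\alpha,\nu,T,L>0$ and a real $y_0\in H_0^1(0,L)$, we minimize
$$\frac12\int_0^T\!\!\int_0^L(y^2+\alpha u^2)\,dx\,dt$$
subject to
$$y_t+yy_x-\nu y_{xx}=u,\qquad y(t,0)=y(t,L)=0,\qquad y(0,\cdot)=y_0 .$$

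With $\ell=L/\pi$, measure $x,t,y,u$ in the units $\ell,\ \ell^2/\nu,\ \nu/\ell,\ \nu^2/\ell^3$. This replaces $\alpha$ by $\alpha\nu^2/\ell^4$, preserves $\rho^2/(\nu T)$, and changes errors and residuals by constant factors. We therefore take $\nu=1$ and $L=\pi$, and write
$$\kappa=1/\alpha,\qquad Q=[0,T]\times[0,\pi],\qquad \gamma(\sigma)=3\Big(\frac{\sigma^2}{4T}\Big)^{1/3}.$$

The state and the adjoint are extended oddly to $\mathbb T=\mathbb R/2\pi\mathbb Z$. We call $y_0$ *analytic* if its extension is real analytic. For $\sigma\ge0$, let $A_\sigma$ be the Banach algebra of functions on $\mathbb T$ with norm
$$\|f\|_\sigma=\sum_{n\in\mathbb Z}e^{\sigma|n|}|\hat f_n| .$$
We write $\Delta=\partial_x^2$. Positive constants $c,C$ may change from line to line and never depend on $N$.

## 3 Optimality conditions

An optimal control exists, and every optimal control has the form $u=-\kappa p$, where
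$$y_t=y_{xx}-yy_x-\kappa p,\qquad -p_t=p_{xx}+y(1+p_x),\qquad y(0)=y_0,\quad p(T)=0; \tag{1}$$
see [14] and [10, Section 3]. We also allow $\kappa=0$, when the two equations are solved one after the other.

By the usual parabolic estimates, $y$ and $p$ belong to $X=C([0,T];H^1(\mathbb T;\mathbb C))$. Every solution in $X^2$ lies in $L^2_tH^2_x\cap H^1_tL^2_x$. It is smooth on $(0,T]\times\mathbb T$, and on $[0,T]\times\mathbb T$ if $y_0$ is analytic.

The next lemma uses the monotonicity argument of Lasry and Lions [6] and the parameter trick of Angenent [1].

**Lemma 1.** *For each $\kappa\ge0$, system (1) has exactly one real solution in $X^2$. The map $\kappa\mapsto p\in X$ extends holomorphically to a connected complex neighborhood of $[0,\infty)$. If $y_0$ is analytic, then $\sup_t(\|y(t)\|_\sigma+\|p(t)\|_\sigma)<\infty$ for some $\sigma>0$.*

*Proof.* For any real periodic solution, odd or not, $q=1+p_x$ satisfies
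$$-q_t=q_{xx}+(yq)_x,\qquad q(T)=1. \tag{2}$$
The maximum principle gives $q>0$ for $t>0$.

Let $(v,r)$ be the difference of two real solutions with the same data. Let $\bar y,\bar q$ be the averages of their functions $y,q$. Then
$$v_t=v_{xx}-(\bar yv)_x-\kappa r,\qquad -r_t=r_{xx}+\bar yr_x+\bar qv,\qquad v(0)=r(T)=0 .$$
Integrating $\frac d{dt}\int vr\,dx$ in time gives $\iint(\bar qv^2+\kappa r^2)=0$. Hence $v=0$, and then $r=0$. With $\bar y=y$ and $\bar q=q$, the same computation shows that the linearization of (1) is injective.

In Duhamel form, (1) is a polynomial equation in $X^2$. The Duhamel operators are compact from $C([0,T];L^2)$ to $X$. The linearization is therefore the identity minus a compact operator, so it is invertible. The implicit function theorem gives local solutions that are holomorphic in $(\kappa,y_0)$ and real for real data. By uniqueness, the branches on discs centered at points $\kappa\geq 0$ agree on their overlaps.

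If $y_0$ is analytic, apply this to the data $y_0(\cdot+s)$ for small complex $s$. For real $s$, the solution is the translate of $(y,p)$. Its Fourier coefficients are therefore $e^{ins}(\hat y_n,\hat p_n)$ for complex $s$ too. Taking $s$ imaginary gives exponential decay in $n$, uniformly in $t$. ∎

We next apply the Cole–Hopf transformation in the form used for mean field games by Guéant [5]. Let $G$ be the Fourier multiplier equal to $-1/(2n^2)$ for $n\ne0$ and to $0$ for $n=0$. Let $\theta_0$ be a positive multiple of $\exp(-\frac12\int_0^xy_0)$.

**Lemma 2.** *The solution of (1) has the form*
$$y=-2\theta_x/\theta,\qquad 1+p_x=\theta\phi, \tag{3}$$
*where $\theta>0$ and $\phi$ are even in $x$ and satisfy*
$$\theta_t=\theta_{xx}+V\theta,\qquad -\phi_t=\phi_{xx}+V\phi,\qquad V=\kappa G(\theta\phi), \tag{4}$$
$$\theta(0)=\theta_0,\qquad\theta(T)\phi(T)=1. \tag{5}$$
*Conversely, every smooth real even solution of (4)–(5) gives the solution of (1) through (3), with $p$ odd.*

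*Proof.* Let $V$ be the primitive of $\kappa p/2$ with mean zero. The state equation says that a suitable $x$-primitive $\psi$ of $-y/2$ satisfies $\psi_t=\psi_{xx}+\psi_x^2+V$. Put $\theta=e^\psi$ and $\phi=q/\theta$. The equation for $\phi$ follows from (2) and the identity
$$q_t+q_{xx}+(yq)_x=\phi(\theta_t-\theta_{xx})+\theta(\phi_t+\phi_{xx}).$$

Conversely, (4)–(5) give $\theta>0$ by the maximum principle, and
$$(\theta\phi)_t=(\theta_x\phi-\theta\phi_x)_x . \tag{6}$$
Thus $\theta\phi$ has mean one, and $p=\int_0^x(\theta\phi-1)$ is odd and periodic. The computations can now be reversed. The constant that arises in integrating (2) vanishes by oddness. ∎

## 4 CPS method and best approximation

Put $t(\xi)=\frac T2(1+\cos\xi)$. The Chebyshev–Gauss–Lobatto nodes are
$$t_k=t(k\pi/N),\qquad x_j=\tfrac\pi2\big(1+\cos(j\pi/N)\big),\qquad 0\le j,k\le N .$$

**Definition 1.** Let $\varepsilon_N$ be the infimum of those $\varepsilon$ for which there are polynomials $Y,P$, of degree at most $N$ in each variable, such that

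- both residuals of (1) at $(Y,P)$ have modulus at most $\varepsilon$ at the interior nodes;
- $|Y-y|\le\varepsilon$ and $|P-p|\le\varepsilon$ at all nodes.

These are conditions (30) and (32) of [10], written for system (1), with every right-hand side replaced by $\varepsilon$. Thus Theorem 3 of [10] asserts an upper bound for $\varepsilon_N$.

**Definition 2.** Let $E_N$ be the distance in $C(Q)$ from $p$ to the space of functions $\sum_{m=0}^Nt^mg_m(x)$ with continuous $g_m$.

Every control of degree $N$ in time has uniform error at least $\kappa E_N$, however it is computed. Define the Chebyshev coefficients
$$c_m[f](x)=\frac1{2\pi}\int_{-\pi}^{\pi}f(t(\xi),x)e^{im\xi}\,d\xi,\qquad b_m=\|c_m[p]\|_\infty .$$
Then
$$\sup_{m>N}b_m\le E_N\le2\sum_{m>N}b_m. \tag{7}$$

**Lemma 3.** *Let $y_0$ be analytic.*

(i) *If $\beta>0$ and $\|c_m[y]\|_\infty+b_m\le Ce^{-\beta m^{2/3}}$, then $\varepsilon_N\le e^{-(\beta-o(1))N^{2/3}}$.*

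(ii) *For $N\ge2$,*
$$E_N\le CN^7\Big(\varepsilon_N+e^{-cN}+\sum_{m\ge2N}mb_m\Big).$$

*Proof.* (i) By Lemma 1, the double Chebyshev coefficients of $y$ and $p$ on $Q$ are bounded by $C\min(e^{-\beta m^{2/3}},e^{-cn})$. Let $Y,P$ be the interpolants of $y,p$. Interpolation replaces each Chebyshev polynomial by one of no larger degree. Markov's inequality therefore bounds the error in $C^2(Q)$ by $C\sum_{M>N}M^5e^{-\beta M^{2/3}}$. The residuals satisfy the same bound.

(ii) We may assume that $(Y,P)$ satisfies Definition 1 with $\varepsilon\le1$. The Lebesgue constant is $O(\log N)$, and spatial interpolation of $p$ converges geometrically, uniformly in $t$. By Markov's inequality,
$$\|(P-p)(t_k,\cdot)\|_{C^2}\le\eta:=C(N^5\varepsilon+e^{-cN}).$$
The adjoint residual then gives $|(P-p)_t|\le C\eta$ at the interior nodes.

Fix an interior node $x_j$ and write $\Psi(\xi)=(p-P)(t(\xi),x_j)=\sum_kr_ke^{ik\xi}$. Both $\Psi$ and $\Psi'$ are $O(\eta)$ at all $2N$ points $k\pi/N$ of the circle, since $\Psi'(0)=\Psi'(\pi)=0$. For $N<m<2N$, average $e^{-im\xi}(\Psi'-i(m-2N)\Psi)$ over these points. This gives
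$$\Big|\sum_{l\in\mathbb Z}(l+1)r_{m+2Nl}\Big|\le C\eta .$$
The term $l=-1$ vanishes, and $r_k=c_k[p](x_j)$ for $|k|>N$. Hence
$$|c_m[p](x_j)|\le C\eta+C\sum_{k\ge2N}kb_k .$$
At the boundary nodes, $c_m[p]=0$. Spatial interpolation bounds $b_m$ by $C\log N$ times the right-hand side. Now use (7). ∎

## 5 The convergence and error analysis

We begin with the upper bound.

**Theorem 1.** *Let $y_0$ be analytic and $\kappa\ge0$. There is $\sigma>0$ such that*
$$M:=\sup_{0\le t\le T}\big(\|\theta(t)\|_\sigma+\|\phi(t)\|_\sigma\big)<\infty .$$
*For every such $\sigma$,*
$$E_N+\varepsilon_N\le\exp\big(-(\gamma(\sigma)-o(1))N^{2/3}\big).$$

*Proof.* The existence of $\sigma$ follows from Lemma 1 and (3).

*Step 1: a local expansion in complex time.* Let $J=[s_1,s_2]\subset[0,T]$ have length $\eta$. Let $D$ be the closed disc of radius $\eta$ with the same center, and put $\delta(t)=\operatorname{dist}(\operatorname{Re}t,J)$.

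Consider sequences $(f_d)_{d\ge0}$ in which $f_d$ is a trigonometric polynomial in $x$ of degree at most $d$, with coefficients continuous on $D$ and holomorphic inside. Under the Cauchy product they form a Banach algebra, with norm
$$\sum_{d\ge0}e^{\sigma d}\sup_{t\in D}e^{-d^2\delta(t)}\|f_d(t)\|_0 .$$
In this algebra we solve
$$\begin{aligned}\theta(t)&=e^{(t-s_1)\Delta}\theta(s_1)+\kappa\int_{s_1}^te^{(t-s)\Delta}\big(\theta\,G(\theta\phi)\big)ds,\\ \phi(t)&=e^{(s_2-t)\Delta}\phi(s_2)+\kappa\int_t^{s_2}e^{(s-t)\Delta}\big(\phi\,G(\theta\phi)\big)ds .\end{aligned} \tag{8}$$
The modes $\pm d$ of the given functions $\theta(s_1),\phi(s_2)$ are placed in position $d$. Linear operators act termwise, and integrals run along segments.

For $|n|\le d$ and $s$ on the segment from $s_1$ to $t$,
$$-n^2\operatorname{Re}(t-s)+d^2\delta(s)\le d^2\delta(t).$$
Indeed, if $\operatorname{Re}t\ge s_1$, then $\operatorname{Re}(t-s)\ge0$ and $\delta(s)\le\delta(t)$. Otherwise $-\operatorname{Re}(t-s)=\delta(t)-\delta(s)\geq0$. The second equation is symmetric.

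Hence the free terms have norm at most $M$, and the Duhamel operators have norm at most $2\eta$. For $\eta$ small in terms of $M$ and $\kappa$, (8) is a contraction on the ball of radius $2M$. Summing over $d$ gives a solution of (8) in $C(J;A_0)^2$. This is $(\theta,\phi)$, by the same contraction in that space.

Consequently each $f\in\{\theta,\theta_x,p\}$ has on $J$ an expansion
$$f=\sum_{d\ge0}f_d,\qquad\|f_d(t)\|_0\le C(1+d)e^{-\sigma d+d^2\delta(t)}\quad(t\in D). \tag{9}$$
The series converges uniformly where $\delta=0$. In particular, $f$ is an analytic $A_0$-valued function on $(0,T)$.

*Step 2: the Chebyshev coefficients.* Fix $T'>T$. Choose a small $\xi_0>0$ and then a sufficiently small $h_0>0$. In the integral for $c_m[f]$, raise the contour to height $h_0$ except over $[-\xi_0,\xi_0]$ and $[\pi-\xi_0,\pi+\xi_0]$. The raised parts contribute $O(e^{-mh_0})$.

Each of the two remaining parts consists of a real segment and two vertical sides. Use (9) there, with $J=[T-\eta,T]$ and $J=[0,\eta]$ respectively. We have $\delta(t(\xi))=0$ on these paths. In the rectangles that they bound,
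$$t(\xi)\in D,\qquad\delta(t(\xi))\le\tfrac T2(\cosh\operatorname{Im}\xi-1)\le\tfrac14T'(\operatorname{Im}\xi)^2 .$$
Integrate termwise. For the term $f_d$, raise the real segment to height
$$h_d=\min\{h_0,\ 2m/(T'd^2)\},$$
which means $h_0$ when $d=0$. On the new path, $|e^{im\xi}|e^{d^2\delta}\le e^{-mh_d/2}$. Therefore
$$\|c_m[f]\|_0\le Ce^{-mh_0/2}+C\sum_{d\ge1}d\exp\Big(-\sigma d-\frac{m^2}{T'd^2}\Big).$$
For $0<\sigma'<\sigma$, the arithmetic–geometric mean inequality gives
$$\sigma'd+\frac{m^2}{T'd^2}\ge3\Big(\frac{\sigma'^2m^2}{4T'}\Big)^{1/3}.$$
It follows that, for every $0<\beta<\gamma(\sigma)$,
$$\sum_{m\in\mathbb Z}e^{\beta|m|^{2/3}}\|c_m[f]\|_0<\infty .$$

This sum is a Banach algebra norm on functions of $(\xi,x)\in\mathbb T^2$. Its weight is subexponential, so all characters of the algebra are point evaluations. Since $\theta>0$, the algebra contains $1/\theta$, and hence $y$. Now apply (7) and Lemma 3(i). ∎

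We next show that the exponent $2/3$ cannot be raised. We prove this at $\kappa=0$ and transfer it to other parameters by potential theory, in the spirit of Pérez-Marco [11]. A *polar* set is a set of logarithmic capacity zero. It has Hausdorff dimension zero.

**Theorem 2.** *Let $y_0\in H_0^1$ be nonzero. There is a polar set $Z$ such that, for every $\kappa\in(0,\infty)\setminus Z$ and some $C$ depending on $\kappa$,*
$$E_N\ge e^{-CN^{2/3}}\ \text{ for infinitely many }N,\qquad E_N\ge e^{-CN^{2/3}\log^2N}\ \text{ for all }N\ge2 .$$
*In particular, the optimal control is not real analytic on the closed rectangle $Q$. If $y_0$ is analytic, the first bound also holds for $\varepsilon_N$.*

*Proof. Step 1: a complex zero.* For $\kappa=0$,
$$\theta=\theta^0:=e^{t\Delta}\theta_0,\qquad\phi=e^{(T-t)\Delta}(1/\Theta),\qquad\Theta:=\theta^0(T).$$
The function $\Theta$ is entire, and $|\Theta(x)|\le Ce^{(\operatorname{Im}x)^2/(4T)}$. If it had no zero, Hadamard's theorem would make $\log\Theta$ a polynomial. Periodicity on the real axis would make it constant, and then $y_0=0$. So $\Theta$ has zeros. Let $\rho_0>0$ be their least distance from the real axis.

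Regard $1/\Theta$ as a function of $w=e^{ix}$, and subtract its principal parts on $|w|=e^{\rho_0}$. As $n\to+\infty$, this gives
$$\hat\phi_n(T)=n^\mu e^{-\rho_0n}\Big(\sum_{j=1}^rd_j\zeta_j^n+O(1/n)\Big).$$
Here $\mu\ge0$, the $d_j$ are nonzero, and the $\zeta_j$ are distinct numbers of modulus one. The Vandermonde matrix of the $\zeta_j$ is invertible. Hence any $r$ consecutive large integers include an $n$ with
$$|\hat\phi_n(T)|\ge ce^{-\rho_0n}. \tag{10}$$

*Step 2: the lower bound at $\kappa=0$.* By (3) and integration by parts,
$$\hat\phi_n(T)e^{-n^2(T-t)}=\frac1\pi\int_0^\pi\Big(\frac{\cos nx}{\theta^0}-p\,\partial_x\frac{\cos nx}{\theta^0}\Big)dx .$$
Near $[T/2,T]$, the function $1/\theta^0$ is holomorphic in $t$ with values in $C^1(\mathbb T)$. On this interval, the left-hand side is therefore within $Cn(E_N+e^{-cN})$ of a polynomial of degree $2N$.

Put $\lambda=n^2T/8$ and $a_j=e^{-\lambda}\lambda^j/j!$. With $T-t=\frac T4(1-\cos\xi)$,
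$$e^{-n^2(T-t)}=\Big|\sum_{j\ge0}a_je^{ij\xi}\Big|^2 .$$
Its $m$th Fourier coefficient is $\sum_ja_ja_{j+m}$. For $j=\lfloor\lambda\rfloor$ and large $n$,
$$a_j\ge c\lambda^{-1/2},\qquad \frac{a_{j+m}}{a_j}\ge\prod_{l=1}^m(1+l/\lambda)^{-1}\ge e^{-m^2/\lambda}.$$
Take $m=2N+1$. For $n$ satisfying (10), we obtain
$$E_N+e^{-cN}\ge cn^{-3}\exp\Big(-\rho_0n-\frac{8(2N+1)^2}{Tn^2}\Big).$$
Choose $n=N^{2/3}+O(1)$. Since $E_N$ is nonincreasing, $E_N\ge e^{-CN^{2/3}}$ for all $N\ge1$.

*Step 3: other values of $\kappa$.* Let $U\ni0$ be a domain that is relatively compact in the neighborhood given by Lemma 1. On $U$, $E_N(\kappa)$ is the norm of a holomorphic function with values in a quotient of $C(Q)$. It is at most $B=\sup_U\|p\|_{C(Q)}$. Thus
$$v_N=N^{-2/3}\log(E_N/B)$$
is subharmonic and nonpositive, and $v_N(0)\ge-C$.

We use two facts from [13, Sections 3.4–3.5]. A subharmonic function on a domain is either identically $-\infty$ or finite outside a polar set. Also, for a sequence of subharmonic functions uniformly bounded above, the upper semicontinuous regularization of the upper limit is subharmonic, and it equals the upper limit outside a polar set.

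The functions $\limsup_Nv_N$ and $\sum_{j\ge1}j^{-2}v_{2^j}$ are finite at $0$. The second is subharmonic, being a decreasing limit. Hence both are finite outside a polar set.

Finiteness of the first gives the first bound. Finiteness of the second gives $v_{2^j}\ge-Cj^2$, and monotonicity of $E_N$ gives the second bound. Countably many domains $U$ cover $[0,\infty)$, which defines $Z$. Analyticity on $Q$ would imply $E_N\le Ce^{-cN}$, so it is excluded.

Finally, let $y_0$ be analytic. By Theorem 1 and the first bound, $\limsup N^{-2/3}\log E_N=-\beta$ with $0<\beta<\infty$. By (7), the sum in Lemma 3(ii) is at most $\exp(-(2^{2/3}\beta-o(1))N^{2/3})$. It is negligible along a sequence realizing the upper limit. Along that sequence, $\varepsilon_N\ge e^{-(\beta+o(1))N^{2/3}}$. ∎

We now turn to the exact rate. In Lemmas 4–6 we take $y_0=2R\sin x$ with $R>0$, and $\theta_0=e^{R\cos x}$. We keep the notation $\theta^0,\Theta,\rho_0$.

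**Lemma 4.** *The zeros of $\Theta$ are simple and lie on the lines $\operatorname{Re}x\in\pi+2\pi\mathbb Z$.*

*Proof.* Laguerre's theorem states that if a real polynomial $\sum a_nw^n$ has only real zeros, then so does $\sum a_ne^{-tn^2}w^n$ for $t>0$. It extends to Laurent polynomials by shifting $n$ and rescaling $w$. Apply it to
$$\Big(1+\frac{Rw}{2j}\Big)^j\Big(1+\frac R{2jw}\Big)^j$$
and let $j\to\infty$. By Hurwitz's theorem, $\theta^0(t)$ has only real zeros in $w=e^{ix}$. They are negative, because its coefficients are positive. This locates the zeros for every $t>0$.

For simplicity we use a splitting argument known from the theory of the de Bruijn–Newman constant [4]. The function $F(t,s)=\theta^0(t,\pi+is)$ satisfies $F_t=-F_{ss}$. Suppose $F(T,\cdot)$ has a real zero $s_0$ of order $r\ge2$. As $h\to0$, the function $h^{-r}F(T-h^2,s_0+h\zeta)$ converges locally uniformly to a nonzero multiple of
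$$\zeta^r+r(r-1)\zeta^{r-2}+\cdots .$$
The squares of the roots of this polynomial sum to $-2r(r-1)$, so some root is not real. By Hurwitz's theorem, this contradicts the location of the zeros at time $T-h^2$. ∎

**Lemma 5.** *For all sufficiently small $\kappa\ge0$, there is $\rho=\rho_0+O(\kappa)$ such that*
$$\sum_n(1+|n|)^2e^{\rho|n|}|\hat\theta_n(t)|\le C,\qquad|\hat\phi_n(t)|\le Ce^{-\rho|n|}, \tag{11}$$
*with $C$ independent of $t$ and $\kappa$, and*
$$(-1)^ne^{\rho|n|}\hat\phi_n(T)\to\Lambda\ne0\qquad(|n|\to\infty). \tag{12}$$
*The widest strip in which $y(T,\cdot)$ is holomorphic is $|\operatorname{Im}x|<\rho$.*

*Proof.* The zero of $\theta(T)$ moves with $\kappa$. We first prescribe its position and then adjust it.

For $\sigma>0$ and even $f$, put
$$k_\sigma=\frac1{\cos x+\cosh\sigma}=\frac1{\sinh\sigma}\sum_n(-1)^ne^{-\sigma|n|}e^{inx},\qquad H_\sigma f=k_\sigma\cdot\big(f-f(\pi+i\sigma)\big).$$
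With $v=-e^\sigma$, we have
$$\frac{w^n+w^{-n}-v^n-v^{-n}}{w+w^{-1}-v-v^{-1}}=\sum_{|j|<n}\frac{v^{n-|j|}-v^{|j|-n}}{v-v^{-1}}\,w^j .$$
Thus $\|H_\sigma f\|_\sigma\le\|f_x\|_\sigma/\sinh\sigma$.

By Lemma 4, $H_{\rho_0}\Theta$ has no zero in some strip of half-width greater than $\rho_0$. Fix a small compact interval $S$ centered at $\rho_0$ on which $\|1/H_\sigma\Theta\|_\sigma$ is bounded. All constants below are uniform in $\sigma\in S$.

Consider real even functions whose Fourier coefficients are continuous in $t$. Put $\bar f_n=\max_t|\hat f_n(t)|$ and
$$|f|_\sigma=\sum_ne^{\sigma|n|}\bar f_n,\qquad\|f\|_{\mathcal X}=\sum_n(1+|n|)^2e^{\sigma|n|}\bar f_n,\qquad\|f\|_{\mathcal Y}=\sup_ne^{\sigma|n|}\bar f_n .$$
Then
$$|fg|_\sigma\le|f|_\sigma|g|_\sigma,\qquad\|fg\|_{\mathcal Y}\le|f|_\sigma\|g\|_{\mathcal Y},\qquad|Gf|_\sigma\le C\|f\|_{\mathcal Y}.$$
Each Duhamel operator gains a factor $C(1+|n|)^{-2}$ on $\bar f_n$.

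With $V=\kappa G(\theta\phi)$, define $(\theta,\phi)\mapsto(\tilde\theta,\tilde\phi)$ by
$$\tilde\theta=\theta^0+\int_0^te^{(t-s)\Delta}(V\theta)\,ds,\qquad\tilde\phi=e^{(T-t)\Delta}\frac{k_\sigma}{H_\sigma\tilde\theta(T)}+\int_t^Te^{(s-t)\Delta}(V\phi)\,ds .$$
Consider the set $\|\theta-\theta^0\|_{\mathcal X}\le1$, $\|\phi\|_{\mathcal Y}\le M$. On it the two integrals, and their Lipschitz constants, are at most $C_M\kappa$ in $\mathcal X$ and $\mathcal Y$ respectively. For small $\kappa$, a Neumann series gives
$$\|1/H_\sigma\tilde\theta(T)\|_\sigma\le2\|1/H_\sigma\Theta\|_\sigma .$$
Choose $M$ large and then $\kappa$ small. The map preserves the set and has Lipschitz constant $O(\kappa)$.

Its fixed point $(\theta_\sigma,\phi_\sigma)$ is the only solution of (4) in this set with
$$\theta_\sigma(0)=\theta_0,\qquad\phi_\sigma(T)\big(\theta_\sigma(T)-\mu(\sigma)\big)=1,\qquad\mu(\sigma):=\theta_\sigma(T,\pi+i\sigma). \tag{13}$$

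The real function $\mu$ is continuous. Indeed, let $\sigma_j\to\sigma$. By (4), each Fourier coefficient is bounded and equicontinuous in $t$. A subsequence therefore converges in $C([0,T];A_{\sigma'})^2$ for every $\sigma'<\sigma$. By Fatou's lemma, the limit lies in the set for $\sigma$. The series for $\mu(\sigma_j)$ is dominated by $C\sum(1+|n|)^{-2}$, so (4) and (13) pass to the limit. Uniqueness identifies the limit and gives $\mu(\sigma_j)\to\mu(\sigma)$.

Now $\mu(\sigma)=\Theta(\pi+i\sigma)+O(\kappa)$, and the first term has a simple zero at $\rho_0$. Hence $\mu(\rho)=0$ for some $\rho=\rho_0+O(\kappa)$. By Lemma 2, the corresponding fixed point is the pair $(\theta,\phi)$ of the optimal solution. This proves (11).

Moreover, $\phi(T)=k_\rho g$, where $g=1/H_\rho\theta(T)$ is invertible in $A_\rho$. By dominated convergence, as $n\to+\infty$,
$$(-1)^ne^{\rho n}\hat\phi_n(T)\sinh\rho=\sum_j(-1)^j\hat g_je^{\rho(n-|n-j|)}\to g(\pi-i\rho)\ne0 .$$
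Together with evenness, this proves (12).

Finally, $\theta(T)=(\cos x+\cosh\rho)/g$ has no zero in the open strip and tends to zero at $\pi+i\rho$. Its logarithmic derivative is therefore holomorphic in the strip and unbounded near that point. ∎

**Lemma 6.** *For all sufficiently small $\kappa\ge0$,*
$$\lim_{k\to\infty}\frac{\rho^{2k}}{(2k)!}\,\partial_t^kp_x(T,\pi)=\frac{2\Lambda}\rho\,\theta(T,\pi)\ne0 .$$

*Proof.* For smooth $f$, put
$$[f]_m=\frac{\rho^m}{m!}\max_{2k+j=m}\|\partial_t^k\partial_x^jf(T)\|_0 .$$
Leibniz' rule, the inequality $\binom kl\le\binom{2k}{2l}$ and Vandermonde's identity give
$$[fg]_m\le\sum_{l=0}^m[f]_l[g]_{m-l}.$$
The operators $G$ and $G\partial_x$ have norm at most one on $A_0$. Use $V_x=\kappa G\partial_x(\theta\phi)$ when $j\ge1$, and (6) when $j=0$. This yields
$$[V]_0\le\kappa[\theta]_0[\phi]_0,\qquad[V]_m\le\frac{\kappa\rho}m\sum_{l=0}^{m-1}[\theta]_l[\phi]_{m-1-l}\quad(m\ge1). \tag{14}$$

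Let $f=\theta$ with the upper sign, or $f=\phi$ with the lower sign, and let $2k+j=m\ge2$. Iterating (4) expresses $\partial_t^k\partial_x^jf-(\pm1)^k\partial_x^mf$ as a signed sum of the $k\le m/2$ terms $\partial_t^{k-1-l}\partial_x^{2l+j}(Vf)$, $0\le l<k$. Hence
$$\frac{\rho^m}{m!}\big\|\partial_t^k\partial_x^jf(T)-(\pm1)^k\partial_x^mf(T)\big\|_0\le\frac{\rho^2}{2(m-1)}[Vf]_{m-2}. \tag{15}$$
By (11), there is $K$ independent of $\kappa$ such that
$$\frac{\rho^m}{m!}\|\partial_x^m\theta(T)\|_0\le\frac K{(m+1)^2},\qquad\frac{\rho^m}{m!}\|\partial_x^m\phi(T)\|_0\le K .$$

We claim that
$$[\theta]_m\le2K(m+1)^{-2},\qquad[\phi]_m\le2K. \tag{16}$$
This holds for $m=0,1$. If it holds below $m$, then (14) gives, for $l<m$,
$$[V]_l+[V\theta]_l\le\frac{C\kappa}{l+1},\qquad[V\phi]_l\le C\kappa\log(l+2).$$
The right-hand side of (15) is then at most $C\kappa m^{-2}$ for $\theta$, and at most $C\kappa m^{-1}\log m$ for $\phi$. These constants do not depend on $m$ or $\kappa$. For small $\kappa$, (16) follows by induction.

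In particular, the error (15) for $\phi$ tends to zero. By (12) and $\sum_{n\ge1}n^{2k}e^{-\rho n}\sim(2k)!\rho^{-2k-1}$,
$$\frac{\rho^{2k}}{(2k)!}\partial_t^k\phi(T,\pi)\to\frac{2\Lambda}\rho .$$

Expand $\partial_t^kp_x=\partial_t^k(\theta\phi)$ by Leibniz' rule. After the same normalization, the terms other than $\theta\,\partial_t^k\phi$ total at most
$$\sum_{l=1}^k\binom kl\binom{2k}{2l}^{-1}[\theta]_{2l}[\phi]_{2k-2l}\le C\sum_{l=1}^k\binom kl^{-1}l^{-2}=O(1/k).\qquad∎$$

**Theorem 3.** *Let $y_0=A\sin\omega x$, where $A\ne0$ and $\omega$ is a positive integer. There is $\kappa_0=\kappa_0(A,\omega,T)>0$ with the following property. For every $0<\kappa\le\kappa_0$, the half-width $\rho$ of the analyticity strip of $y(T,\cdot)$ is positive and finite, and*
$$\lim_{N\to\infty}\frac{\log E_N}{N^{2/3}}=\lim_{N\to\infty}\frac{\log\varepsilon_N}{N^{2/3}}=-\gamma(\rho).$$

*Proof.* First let $\omega=1$ and $A>0$, and write $\gamma=\gamma(\rho)$. By (11), Theorem 1 applies with every $\sigma<\rho$. This gives both upper bounds.

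For the lower bounds we pass from endpoint derivatives to Chebyshev coefficients, following the idea of [2]. Let $g_m=c_m[p_x](\pi)$. Splitting the Fourier series of $c_m[p]$ at $|n|=m$ gives
$$|g_m|\le Cm^2b_m+Ce^{-cm}. \tag{17}$$
Thus $|g_m|\le C_\eta e^{-(1-\eta)\gamma m^{2/3}}$ for every $\eta>0$.

The Chebyshev polynomials satisfy $|T_m^{(k)}(1)|\le m^{2k}/(2k-1)!!$. Lemma 6 and Stirling's formula therefore give
$$\sum_{m\ge1}m^{2k}|g_m|\ge c\Big(\frac T2\Big)^k\frac{(2k-1)!!\,(2k)!}{\rho^{2k}}=e^{o(k)}B_k,\qquad B_k=\Big(\frac{3k}{e\gamma}\Big)^{3k}. \tag{18}$$
Put $s=\gamma m^{2/3}/(3k)$, so that $m^{2k}=B_k(es)^{3k}$. Then
$$m^{2k}|g_m|\le C_\eta B_k\big(se^{1-(1-2\eta)s}\big)^{3k}e^{-\eta\gamma m^{2/3}} .$$

Fix $0<\delta<1$. The function $se^{1-s}$ attains its maximum $1$ only at $s=1$. For small $\eta$, the terms with $|s-1|>\delta$ therefore contribute at most $Ce^{-ck}B_k$ to (18). There are $O(k^{3/2})$ other terms. Since $es\le e^s$, one of them satisfies
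$$|g_m|\ge e^{-o(k)}(es)^{-3k}\ge e^{-\gamma m^{2/3}-o(k)} .$$

Given $N$, take the least $k$ with $3k(1-\delta)>\gamma N^{2/3}$. The corresponding $m$ exceeds $N$, and $m^{2/3}\le\frac{1+\delta}{1-\delta}N^{2/3}+O(1)$. Use (17) and (7), and let $\delta\to0$. This gives
$$E_N\ge\sup_{m>N}b_m\ge e^{-(\gamma+o(1))N^{2/3}} .$$
The sum in Lemma 3(ii) is at most $\exp(-(2^{2/3}\gamma-o(1))N^{2/3})$. Hence $\varepsilon_N$ satisfies the same lower bound.

A translation by $\pi$ changes the sign of $A$. For general $\omega$, the solution is
$$\big(\omega\tilde y(\omega^2t,\omega x),\ \omega^{-1}\tilde p(\omega^2t,\omega x)\big),$$
where $(\tilde y,\tilde p)$ has initial state $(A/\omega)\sin x$, horizon $\omega^2T$ and parameter $\kappa/\omega^4$. These operations preserve $\gamma$ and multiply $b_m$ by a constant. Theorem 1, (7) and Lemma 3(ii) then give the result as before. ∎

## 6 Examples

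**Example 1.** The first test problem of [10] has $L=T=1$, zero target and $y_0=\sin4\pi x$. These data are entire and satisfy every compatibility condition. By Theorems 1 and 2,
$$E_N=\exp\big(-N^{2/3+o(1)}\big)$$
for each $\nu>0$ and all $\alpha$ outside a polar set. For large $\alpha$, Theorem 3 gives the exact constant. As $\alpha\to\infty$, the number $4\pi\rho$ tends to the least positive root $s$ of
$$\sum_{n\in\mathbb Z}(-1)^nI_n\Big(\frac1{8\pi\nu}\Big)e^{-16\pi^2\nu n^2}e^{ns}=0,$$
where $I_n$ is the modified Bessel function.

**Example 2.** For the same data, the barrier disappears if either the convection or the optimization is removed.

Without $yy_x$, the optimality system reduces to two linear ordinary differential equations with constant coefficients. Its solution is entire.

Without control, the proof of Theorem 1 applies to $\theta^0$ alone, with every $\sigma$. The Chebyshev coefficients in time of the uncontrolled state are therefore $O(e^{-\beta m^{2/3}})$ for every $\beta$.

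The barrier thus comes from the terminal condition $\phi(T)=1/\theta(T)$. It turns complex zeros of $\theta$ into singular data for a backward heat equation.

## 7 Conclusions

For zero target, control on the whole interval and analytic odd periodic initial data, the algebraic tolerance in [10] can be replaced by $Ce^{-cN^{2/3}}$. For nonzero data, the exponent $2/3$ is optimal outside a polar set of regularization parameters. The lower bound on the control error applies to every method that uses a single polynomial in time. For sine data and large $\alpha$, we also found the optimal constant.

The upper bound shows that accurate solutions of the relaxed system exist. It does not say that every solution of that system is accurate. We do not know whether the exceptional set in Theorem 2 is empty, and we have not computed the threshold in Theorem 3. The lower bound at the particular value $\alpha=1$ used in [10] therefore remains open.

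## References

1. S. B. Angenent, Nonlinear analytic semiflows, *Proc. Roy. Soc. Edinburgh Sect. A* 115 (1990).
2. J. P. Boyd, The rate of convergence of Chebyshev polynomials for functions which have asymptotic power series about one endpoint, *Math. Comp.* 37 (1981).
3. J. P. Boyd and N. Flyer, Compatibility conditions for time-dependent partial differential equations and the rate of convergence of Chebyshev and Fourier spectral methods, *Comput. Methods Appl. Mech. Engrg.* 175 (1999).
4. G. Csordas, W. Smith and R. S. Varga, Lehmer pairs of zeros, the de Bruijn–Newman constant Λ, and the Riemann hypothesis, *Constr. Approx.* 10 (1994).
5. O. Guéant, Mean field games equations with quadratic Hamiltonian: a specific approach, *Math. Models Methods Appl. Sci.* 22 (2012).
6. J.-M. Lasry and P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).
7. S. H. Lui and S. Nataj, Chebyshev spectral collocation in space and time for the heat equation, *Electron. Trans. Numer. Anal.* 52 (2020).
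8. D. A. Lutz, M. Miyake and R. Schäfke, On the Borel summability of divergent solutions of the heat equation, *Nagoya Math. J.* 154 (1999).
9. G. Łysik, Borel summable solutions of the Burgers equation, *Ann. Polon. Math.* 95 (2009).
10. F. Mohammadizadeh, H. A. Tehrani and M. H. Noori Skandari, Chebyshev pseudo-spectral method for optimal control problem of Burgers' equation, *Iran. J. Numer. Anal. Optim.* 9 (2019).
11. R. Pérez-Marco, Total convergence or general divergence in small divisors, *Comm. Math. Phys.* 223 (2001).
12. I. Perugia, C. Schwab and M. Zank, Exponential convergence of hp-time-stepping in space-time discretizations of parabolic PDEs, arXiv:2203.11879.
13. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
14. S. Volkwein, Distributed control problems for the Burgers equation, *Comput. Optim. Appl.* 18 (2001).
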